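# Index Size for Image Retrieval by Alpha-Divergence and the Chernoff Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hero, Ma and Michel proposed the alpha-divergence as an index function for image databases because of its connection with the Chernoff error exponent. We determine how many bits such an index must occupy. The database holds $K$ histograms with arbitrarily many bins, and retrieval is required to within a factor $1+\varepsilon$ of a given radius, where $\varepsilon$ and the radius are sufficiently small. Shared randomness and computation are free. For fixed $\alpha\in(0,1)$ the smallest index has $\Theta(\varepsilon^{-\max(2,1/\alpha)}K\ln K)$ bits. If queries and images are compressed in the same way, the exponent becomes $1/\min(\alpha,1-\alpha)$, so that $\alpha=1/2$ is the unique best order. We also find the exact dependence, up to constant factors, on a bound on the likelihood ratios. The Chernoff exponent itself admits an index whose size is independent of the number of bins, but that size is $[\Theta(\varepsilon^{-1}\ln\varepsilon^{-1})]^{1/\varepsilon}K\ln K$. The lower bounds on index size hold for arbitrary encodings of the database.

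## 1 Indexing and Storage

An image database is described by feature histograms $P_1,\dots,P_K$, and a query by a histogram $Q$. A retrieval system keeps a summary of the database, called the index, from which it must find an image whose histogram is close to $Q$. For rich feature sets the number of bins is very large, and one wants an index whose size does not depend on it.

Hero, Ma and Michel [1] measure closeness by the $\alpha$-divergence. Their motivation is that the maximum of the un-normalized divergence over $\alpha$ is the Chernoff exponent of the optimal classifier. They argue for $\alpha=1/2$ when the densities are close in a weighted sup-norm, a regime in which all orders agree to leading order up to scale. Outside that regime one might hope to improve retrieval by using another order, or the Chernoff exponent itself. This paper determines the storage that such improvements require. It depends on three things:

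1. the relative accuracy $\varepsilon$ demanded of the retrieval;
2. the order $\alpha$, which sets the power of $1/\varepsilon$;
3. the largest likelihood ratio $M$, which measures the departure from the local regime of [1].

For Euclidean distances, and hence for $\alpha=1/2$, it is known that $O(\varepsilon^{-2}\ln K)$ bits per item suffice at a given radius [2, 3]. Indyk and Wagner [4] proved a lower bound of this order for Euclidean nearest neighbor search. Other divergences that embed in Hilbert space are treated in [5]. Asymmetric divergences have been hashed by comparing them with the Hellinger distance [6], which loses a fixed factor in accuracy. Cell-probe lower bounds that grow with the asymmetry of a Bregman divergence appear in [7].

The closest result is due to Andoni, Błasiok and Filtser [8]. They approximate the inner product of unit vectors in $\ell_p^m$ and its dual to additive error $\varepsilon$. For large $m$ they place the one-way communication between $\Omega(\varepsilon^{-\max(2,p)})$ and $O(\varepsilon^{-\max(2,p)}\ln(m/\varepsilon))$ bits. With $p=1/\alpha$ their exponent is the one that appears here when $M=\infty$.

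Our bounds for the $\alpha$-divergence concern relative error at arbitrarily small radii. They contain no factor depending on the number of bins, apply to the whole index, and are tight in $\varepsilon$, $M$ and $K$ simultaneously. To our knowledge the dependence on $M$, the result for the Chernoff exponent, and the classification of smooth $f$-divergences in Section 3.3 have no earlier counterparts.

## 2 Framework

### 2.1 Divergence Measures

Let $P=(p_z)$ and $Q=(q_z)$ be probability vectors on $m$ bins. For complex $s$ with $0<\operatorname{Re}s<1$ put

$$A_s=\sum_{z:\,p_zq_z>0}p_z^s\,q_z^{1-s},\qquad F_s=1-A_s .$$

The un-normalized $\alpha$-divergence and the Chernoff exponent are

$$D^u_\alpha(P\|Q)=-\ln A_\alpha,\qquad D_C(P\|Q)=\sup_{0<\alpha<1}D^u_\alpha(P\|Q).$$

As in [1], the first argument is the database image. The Rényi divergence $D^u_\alpha/(1-\alpha)$ gives the same ranking as $D^u_\alpha$. Both $F_s$ and $D^u_s$ are nonnegative and concave in $s\in(0,1)$. Moreover $F_s\le D^u_s$ and $F_{1/2}=\frac12\sum_z(\sqrt{p_z}-\sqrt{q_z})^2$.

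A pair has *ratio at most $M$* if $p_z\le Mq_z$ and $q_z\le Mp_z$ for all $z$. The value $M=\infty$ means no restriction. In terms of the weighted sup-norm $\Delta$ of [1], the condition reads $\Delta\le2(M-1)/(M+1)$. Thus the range $\Delta\le1$ considered there corresponds to $M=3$.

### 2.2 Indexes and Signatures

Fix a divergence $D$, a radius $r>0$ and an accuracy $\varepsilon>0$. Call a pair *near* if $D\le r$ and *far* if $D>(1+\varepsilon)r$. All maps below may use a shared random seed that is independent of the data. The seed is not counted as storage, and running time is unrestricted.

An *index of size $B$* consists of an encoder, which maps $(P_1,\dots,P_K)$ to $B$ bits, and a decoder, which maps these bits and $Q$ to one of $1,\dots,K$. Whenever every pair $(P_i,Q)$ has ratio at most $M$ and some image is near $Q$, the decoder must return an image that is not far with probability at least $2/3$. Let $B(D)$ be the supremum over $m$ of the smallest possible size.

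A *signature scheme of length $S$* maps each histogram, whether query or image, to $S$ bits. From the two signatures alone, a decoder must accept a near pair and reject a far pair. Its error probability must be at most $\delta$ on every such pair of ratio at most $M$. Let $S(D)$ be the supremum over $m$ of the smallest possible length.

Throughout, $K\ge2$ and $0<\delta\le1/6$. Storing all $K$ signatures and returning any accepted image gives

$$B(D)\le K\,S(D)\qquad\text{when }\delta\le1/(3K).\tag{1}$$

## 3 The Size of an α-Divergence Index

Define

$$L_\alpha(\varepsilon,M)=\begin{cases}\varepsilon^{-2}\min\{M,\varepsilon^{-1/\alpha}\}^{1-2\alpha},&0<\alpha\le1/2,\\[2pt] \varepsilon^{-2},&1/2\le\alpha<1.\end{cases}$$

The upper bounds of this section are established in Appendix B and the lower bounds in Appendix D.

**Proposition 1** *For each $\alpha\in(0,1)$ there are positive constants $r_0,\varepsilon_0,c,C$, depending only on $\alpha$, such that for $r\le r_0$, $\varepsilon\le\varepsilon_0$ and $3\le M\le\infty$,*

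$$c\,L_\alpha(\varepsilon,M)\,K\ln K\ \le\ B(D^u_\alpha)\ \le\ C\,L_\alpha(\varepsilon,M)\,K\ln K .$$

The histograms used in the lower bound have only $O(L_\alpha\ln K)$ bins. On them every index must spend a constant number of bits per bin of each image.

### 3.1 Selection of α

Proposition 1 is asymmetric because the decoder sees the query exactly. Symmetry is restored when the query is also compressed, as happens when one stored image is used to retrieve others.

**Proposition 2** *Let $\alpha\in(0,1)$ and $a=\min(\alpha,1-\alpha)$. There are positive constants $r_0,\varepsilon_0,c,C$, depending only on $\alpha$, such that for $r\le r_0$, $\varepsilon\le\varepsilon_0$ and $3\le M\le\infty$,*

$$c\,L_a(\varepsilon,M)\ln(1/\delta)\ \le\ S(D^u_\alpha)\ \le\ C\,L_a(\varepsilon,M)\ln(1/\delta).$$

Apart from the factor $\ln(1/\delta)$, there are three regimes.

- For $M=3$, the range considered in [1], every order costs $\Theta(\varepsilon^{-2})$.
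- For $3\le M\le\varepsilon^{-1/a}$ the cost is $\Theta(\varepsilon^{-2}M^{|2\alpha-1|})$.
- For larger $M$ it saturates at $\Theta(\varepsilon^{-1/a})$.

Hence $\alpha=1/2$ is the only order whose signature length is unaffected, up to constants, by leaving the local regime. This supports the recommendation of [1] by a different criterion, which needs no sup-norm assumption.

### 3.2 The Chernoff Error Exponent

Concavity gives $D^u_{1/2}\le D_C\le2D^u_{1/2}$. At small radii, retrieval by Chernoff exponent to within any fixed factor greater than $2$ therefore takes $O(\ln K)$ bits per image. The next result gives the cost of bringing the factor close to $1$.

**Proposition 3** *Let $M=\infty$ and $r\le1/2$. There are absolute constants $\varepsilon_0,C>0$ such that for $\varepsilon\le\varepsilon_0$,*

$$\left(\frac{\ln(1/\varepsilon)}{3\varepsilon}\right)^{1/\varepsilon}\ \le\ \frac{B(D_C)}{K\ln K}\ \le\ \left(\frac{C\ln(1/\varepsilon)}{\varepsilon}\right)^{1/\varepsilon}.$$

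Each fixed order has polynomial cost in $1/\varepsilon$, yet the maximum over all orders has superexponential cost. The reason is that orders as small as about $\varepsilon$ must be taken into account.

### 3.3 The KL Divergence and Other f-Divergences

The baseline in [1] is the Kullback-Leibler (KL) divergence, displayed there in the form $D_{KL}=\sum_zq_z\ln(q_z/p_z)$. Its cost is almost linear in $M$.

**Proposition 4** *Let $3\le M<\infty$, $r\le1/15$ and $\varepsilon\le1/(8\ln M)$. For absolute constants $c,C>0$,*

$$\frac{c\,M}{\varepsilon^2\ln^2M}\ \le\ \frac{B(D_{KL})}{K\ln K}\ \le\ \frac{C\,M}{\varepsilon^2}.$$

More generally, let $f$ have a continuous positive second derivative on $(0,\infty)$, with $f(1)=f'(1)=0$. Put $D_f=\sum_zq_zf(p_z/q_z)$. Here $f(0)$ and $f'(\infty)$ are defined as limits, and a bin with $q_z=0<p_z$ contributes $p_zf'(\infty)$.

**Proposition 5** *Let $f$ be as above and $M=\infty$.*

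*(a) If $f(0)$ and $f'(\infty)$ are finite, then for each $\varepsilon\in(0,1]$ there is a constant $C(f,\varepsilon)$ such that $S(D_f)\le C(f,\varepsilon)\ln(1/\delta)$ for all $r>0$.*

*(b) Otherwise $B(D_f)=\infty$ for all $r>0$ and $\varepsilon>0$.*

Part (a) covers the Jensen-Shannon divergence with unequal weights, which is the limit as $\alpha\to1$ of the Jensen difference of [1]. The fixed loss of accuracy incurred for this divergence in [6] is therefore not needed to obtain short signatures.

## 4 Divergence Estimation from Signatures

Associate with a pair $(P,Q)$ the positive measure $d\nu=e^{v/2}\kappa(v)\,dv$ on the real line, where

$$\kappa(v)=\begin{cases}\sum_z(p_ze^{-v}-q_z)_+,&v\ge0,\\[2pt] \sum_z(q_z-p_ze^{-v})_+,&v<0.\end{cases}$$

Taylor's formula with integral remainder, applied bin by bin, gives the classical representation [9]

$$D_f=\int e^{3v/2}f''(e^v)\,d\nu(v),\qquad F_s=s(1-s)\int e^{(s-1/2)v}\,d\nu(v).\tag{2}$$

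The second formula is the case $f(x)=sx+1-s-x^s$, and it holds for complex $s$ with $0<\operatorname{Re}s<1$. In particular $\nu(\mathbf R)=4F_{1/2}$. Since $q\ge4p$ implies $q\le4(\sqrt q-\sqrt p)^2$, we also have

$$\kappa(-v)\le8F_{1/2},\qquad e^v\kappa(v)\le8F_{1/2}\qquad(v\ge\ln4).\tag{3}$$

By (2), the values of $F_s$ on the line $\operatorname{Re}s=1/2$ give the Fourier transform of $\nu$. On this line $A_s$ is the inner product of the unit vectors $(p_z^s)$ and $(q_z^s)$. Such vectors are familiar as feature maps for symmetric kernels [5, 10]. We use the phase of the inner product as well, since it carries the asymmetry of the divergence. The following proposition is proved in Appendix A.

**Proposition 6** *Let $g(v)=\int e^{i\omega v}d\mu(\omega)$, where $\mu$ is a complex measure of finite total variation $\|\mu\|$. Let $h>0$ and $0<\eta\le1$. There are signatures of $O(\eta^{-2}\ln(1/\delta))$ bits, with an absolute implied constant, such that for every pair $(P,Q)$, with probability at least $1-\delta$, one of the following holds:*

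- *the decoder reports "distant", and $F_{1/2}>h$;*
- *the decoder returns $\int g\,d\nu$ to within $\eta h\|\mu\|$, and $F_{1/2}\le8h$.*

### 4.1 Comparison with the α-Jensen Difference

The surrogate proposed in [1] behaves differently. Let $J_\alpha$ be the $\alpha$-Jensen difference with equal weights, $0<\alpha<1$. The kernel $\exp(-J_\alpha/r)$ is known to be positive definite for every $r>0$ [11], so it is an inner product of unit vectors. Lemma 1(a) below then gives signatures of $O(\varepsilon^{-2}\ln(1/\delta))$ bits. By Proposition 2, when $M=\infty$ and $r$ is small, the surrogate is cheaper than the divergence by a power of $1/\varepsilon$ for every $\alpha\ne1/2$.

## 5 Conclusion

For small radius and small $\varepsilon$ we have determined the size of an $\alpha$-divergence index up to constant factors, and that of a Chernoff index up to the constant in the base. The orders have equal cost in the local regime of [1] and separate polynomially outside it. Our constructions address storage at one radius and are not claimed to be fast. Efficient implementations, large radii, and the factor $\ln^2M$ in Proposition 4 remain to be studied.

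## Appendix A

Here we establish Proposition 6. Part (a) of the following lemma is the random hyperplane method [3].

**Lemma 1** *Let $0<\eta\le1$ and $h>0$. Unit vectors in a separable complex Hilbert space can be given signatures of $O(\eta^{-2}\ln(1/\delta))$ bits for either of the following tasks, with failure probability at most $\delta$:*

*(a) estimating $\langle x,y\rangle$ to within $\eta$;*

*(b) estimating $\langle x,y\rangle$ to within $\eta h$, provided that $|1-\langle x,y\rangle|\le h$.*

*Proof*

(a) Regard the space as real, with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. The signs of a standard Gaussian linear functional at $x$ and $y$ differ with probability $\pi^{-1}\arccos\operatorname{Re}\langle x,y\rangle$. Record the signs of $O(\eta^{-2}\ln(1/\delta))$ independent functionals at $x$ and at $ix$. Since the cosine is Lipschitz, Hoeffding's inequality gives the real and imaginary parts to within $\eta/2$ each.

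(b) For $h\ge1/4$ use (a). Otherwise put $t=\lfloor1/(4h)\rfloor\ge1/(8h)$ and $\xi=\langle x,y\rangle$. Apply (a) to $x^{\otimes t}$ and $y^{\otimes t}$ to estimate $\xi^t$ to within $\eta/16$.

As $|\xi|\le1$, we have $|1-\xi^t|\le th\le1/4$. So $\xi^t$ and its estimate lie in the disc of radius $1/2$ about $1$. On that disc the principal $t$-th root has Lipschitz constant at most $2/t\le16h$. It maps $\xi^t$ to $\xi$, because $t|\arg\xi|\le t\pi h/2<\pi$. The root of the estimate is therefore within $\eta h$ of $\xi$. □

*Proof of Proposition 6*

We first screen out distant pairs. If $h\ge1/8$ this is unnecessary, since $F_{1/2}\le1\le8h$. Otherwise let $t=\lfloor1/(4h)\rfloor$. The $t$-th tensor powers of $(\sqrt{p_z})$ and $(\sqrt{q_z})$ have inner product $(1-F_{1/2})^t$. This is at least $3/4$ when $F_{1/2}\le h$, and at most $1/e$ when $F_{1/2}>8h$. Estimate it to within $1/8$, and report "distant" if the estimate is below $1/2$. We may now assume $F_{1/2}\le8h$.

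The measure $\mu$ is a combination, with coefficients $\pm1$ and $\pm i$, of four positive measures of mass at most $\|\mu\|$. It is therefore enough to treat a probability measure $\mu$ with error $\eta h/4$. Put $d\lambda=d\mu/(1+4\omega^2)$ and

$$x_P=\Big(\sqrt{1-\lambda(\mathbf R)},\ \big(p_z^{1/2+i\omega}\big)_{z,\omega}\Big)\in\mathbf C\oplus L^2(\lambda)^m .$$

This is a unit vector. For $s=1/2+i\omega$ we have $s(1-s)=(1+4\omega^2)/4$, so (2) gives

$$\langle x_P,x_Q\rangle=1-\int F_{1/2+i\omega}\,d\lambda(\omega)=1-\frac14\int g\,d\nu .$$

Since $|g|\le1$, it follows that $|1-\langle x_P,x_Q\rangle|\le F_{1/2}\le8h$. Apply Lemma 1(b) with parameters $8h$ and $\eta/128$. Giving each of the five estimates failure probability $\delta/5$ completes the proof. □

## Appendix B

Here we establish the upper bounds. For $0\le s\le1/2$ and $N\ge1$, put $\theta=1/2-s$ and

$$g_{s,N}(v)=N^\theta e^{-\theta|v+\ln N|}.$$

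This function equals $e^{-\theta v}$ for $v\ge-\ln N$, and lies between $0$ and $e^{-\theta v}$ elsewhere. It is $N^\theta$ times a translate of the characteristic function of a Cauchy law (a point mass if $\theta=0$). Thus Proposition 6 applies with $\|\mu\|=N^{1/2-s}$.

**Lemma 2** *Let $0<s\le1/2$, $h>0$, $0<\zeta\le1$ and $N=\min\{M,(128/\zeta)^{1/s}\}$. There are signatures of $O(\zeta^{-2}N^{1-2s}\ln(1/\delta))$ bits, with an absolute implied constant, having the following property. For each pair of ratio at most $M$, with probability at least $1-\delta$, the decoder either correctly reports $F_{1/2}>h$ or returns $F_s$ to within $\zeta h$. The same holds for $F_{1-s}$.*

*Proof*

Apply Proposition 6 to $g_{s,N}$ with $\eta=\zeta N^{s-1/2}$. Unless the report is "distant", we have $F_{1/2}\le8h$ and obtain $s(1-s)\int g_{s,N}\,d\nu$ to within $\zeta h/4$. By (2),

$$0\le F_s-s(1-s)\int g_{s,N}\,d\nu\le s\int_{-\infty}^{-\ln N}e^{sv}\kappa(v)\,dv .$$

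If $N=M$, the last integrand vanishes. Otherwise $N\ge4$, and (3) bounds the right side by $8F_{1/2}N^{-s}\le\zeta h/2$. For $F_{1-s}$, exchange $P$ and $Q$. □

For $r,\varepsilon\le1$ we have

$$e^{-r}-e^{-(1+\varepsilon)r}\ge e^{-2}\varepsilon r>\varepsilon r/10.\tag{4}$$

An estimate of $F_s$ to within $\varepsilon r/20$ therefore separates $D^u_s\le r$ from $D^u_s>(1+\varepsilon)r$.

### B.1 Proposition 2, and Proposition 1 for α ≤ 1/2

Concavity gives $F_\alpha\ge2aF_{1/2}$, so a near pair has $F_{1/2}\le r/(2a)$. Use Lemma 2 with $s=a$, $h=r/(2a)$ and $\zeta=a\varepsilon/10$. Reject if the decoder reports $F_{1/2}>h$, and otherwise decide by (4). The length is $O(L_a\ln(1/\delta))$. For $\alpha\le1/2$, inequality (1) then gives the upper bound in Proposition 1. □

### B.2 Proposition 1 for α > 1/2

Here the decoder uses its exact knowledge of $Q$. Replace every histogram by its $t$-fold product, where $t=\lceil1/r\rceil$, so that $1\le tr\le2$. This replaces $A_\alpha$ by $A_\alpha^t$, whose near and far values differ by at least $e^{-4}\varepsilon$.

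It suffices to construct, for arbitrary histograms, a message depending on $P$ with bounded expected length, from which the decoder forms an unbiased estimate of $A_\alpha$ with bounded variance. Indeed, average $O(\varepsilon^{-2})$ independent copies, and discard the group if its length exceeds ten times its mean. By Chebyshev's and Markov's inequalities the group decides correctly with probability at least $4/5$. A majority of $O(\ln K)$ groups errs with probability at most $1/(3K)$. Storing these groups for each image gives the index.

The message combines Poisson sampling, as in [12], with the signed hashing of [13]. The seed contains a unit-rate Poisson process on $\{1,\dots,m\}\times(0,\infty)$. Let $\Pi$ be the set of its points $(z,u)$ with $u\le p_z$. Then $|\Pi|$ is Poisson with mean $1$.

For a point $\xi=(z,u)$ with $q_z>0$, put $v_\xi=u/q_z$ and $G_\xi=\alpha v_\xi^{\alpha-1}$. The $v_\xi$ form a unit-rate Poisson process on $(0,\infty)$. Let $V_1=\{\xi:v_\xi\le2\}$, and let $V_j=\{\xi:2^{j-1}<v_\xi\le2^j\}$ for $j\ge2$.

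The seed also contains an integer $J\ge1$ with probabilities $\pi_j\propto j^{-3}$. It gives each point an independent uniform sign $\sigma_\xi$ and an independent uniform $J$-bit label $b_\xi$. The message lists the signs and labels of the points of $\Pi$, and its expected length is bounded. The decoder computes

$$Z=\frac1{\pi_J}\sum_{\xi\in\Pi}\ \sum_{\xi'\in V_J}\sigma_\xi\sigma_{\xi'}\mathbf 1\{b_\xi=b_{\xi'}\}\,G_{\xi'} .$$

Only the terms with $\xi=\xi'$ contribute to the mean, so

$$EZ=\sum_{z:\,q_z>0}\int_0^{p_z}\alpha(u/q_z)^{\alpha-1}du=A_\alpha .$$

Expanding the square and averaging over signs and labels gives $EZ^2\le\sum_jR_j/\pi_j$, where

$$R_j=E\Big(\sum_{\xi\in\Pi\cap V_j}G_\xi\Big)^2+2^{1-j}E\Big[|\Pi|\sum_{\xi\in V_j}G_\xi^2\Big].$$

For $j\ge2$ we have $G_\xi\le2^{-(1-\alpha)(j-1)}$ on $V_j$. Also $E|\Pi|^2=2$ and $E[|\Pi||V_j|]\le2^{j-1}+1$. Hence $R_j\le4\cdot2^{-2(1-\alpha)(j-1)}$.

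For $j=1$, the Cauchy-Schwarz inequality and the covariance formula for Poisson sums give

$$R_1\le2E\Big[|\Pi|\sum_{\xi\in V_1}G_\xi^2\Big]\le4\int_0^2v^{2\alpha-2}dv,$$

which is finite because $\alpha>1/2$. Thus $EZ^2$ is bounded in terms of $\alpha$ alone. □

### B.3 Proposition 3

Put $\ell=\ln(1/\varepsilon)$, $\varepsilon'=\varepsilon/\ell$ and $a=(\varepsilon-\varepsilon')/(1+\varepsilon)$. Then $(1-a)(1+\varepsilon)=1+\varepsilon'$. Choose a grid of $O(1/a)$ points in $[a,1-a]$ that contains $a$, $1/2$ and $1-a$ and has spacing at most $a/2$.

Given $s_0\le1/2$, let $s$ be the first grid point with $s\ge s_0$. Concavity and nonnegativity give

$$D^u_s\ge\frac{1-s}{1-s_0}D^u_{s_0}\ge(1-a)D^u_{s_0}.$$

The case $s_0>1/2$ is symmetric. A far pair thus has $D^u_s>(1+\varepsilon')r$ at some grid point. A near pair has $D^u_s\le r$ at every grid point, and $F_{1/2}\le r$.

Apply Lemma 2 at every grid point with $h=r$ and $\zeta=\varepsilon'/20$, dividing the failure probability equally. By (4) this separates near pairs from far pairs. Since $\zeta^{-2}N^{1-2s}\le(128/\zeta)^{1/a}$ for $a\le s\le1/2$, the total length is

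$$O\Big(\frac1a\Big(\frac{2560\,\ell}{\varepsilon}\Big)^{1/a}\ln\frac1{a\delta}\Big).$$

For small $\varepsilon$ we have $1/a\le(1+3/\ell)/\varepsilon$, and $(2560\,\ell/\varepsilon)^{3/\ell}$ is bounded. The length is therefore at most $(C\ell/\varepsilon)^{1/\varepsilon}\ln(1/\delta)$. Now use (1). □

### B.4 Propositions 4 and 5(a)

For a pair of ratio at most $M$, formula (2) with $f(x)=x-1-\ln x$ gives $D_{KL}=\int g_{0,M}\,d\nu$. Also $F_{1/2}\le D_{KL}$. Proposition 6 with $h=r$ and $\eta=\varepsilon/(3\sqrt M)$, followed by (1), gives the upper bound in Proposition 4.

Under the assumptions of Proposition 5(a), the ratio $f(x)/(\sqrt x-1)^2$ extends to a positive continuous function on $[0,\infty]$. Hence $D_f\ge c_fF_{1/2}$ for some $c_f>0$. Let $g(v)=e^{3v/2}f''(e^v)$. By (3), for $N\ge4$,

$$\int_{|v|>\ln N}g\,d\nu\le8F_{1/2}\Big(\int_0^{1/N}xf''(x)\,dx+\int_N^\infty f''(x)\,dx\Big).$$

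The bracket tends to zero as $N\to\infty$, because $\int_0^1xf''=f(0)$ and $\int_1^\infty f''=f'(\infty)$ are finite.

Multiply $g$ by a continuous cutoff equal to $1$ on $[-\ln N,\ln N]$, and approximate the product uniformly by a smooth compactly supported function $\tilde g$. Since $\nu(\mathbf R)=4F_{1/2}$, we can choose $\tilde g$, depending only on $f$ and $\varepsilon$, so that for all pairs

$$\Big|D_f-\int\tilde g\,d\nu\Big|\le\varepsilon c_fF_{1/2}/40 .$$

The Fourier transform of $\tilde g$ is integrable. Apply Proposition 6 with $h=r/c_f$ and $\eta\|\mu\|\le\varepsilon c_f/5$. It either correctly excludes nearness or gives $D_f$ to within $2\varepsilon r/5$. □

## Appendix C

The lower bounds use two random databases. In each, $X_1,\dots,X_K$ are independent uniform tables and $T$ is an independent uniform element of $\{1,\dots,K\}$. A query $Y$ is generated from $X_T$.

- *Noisy model.* Let $0<\gamma\le1$. A table is an $n\times k$ array of signs. Independently for each row $l$, the query contains a uniform column $j_l$ and a sign $\sigma_l$. This sign is the entry $(l,j_l)$ multiplied by an independent sign of mean $\gamma$.
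- *Exact model.* A table is one row of $k$ symbols from $\{1,\dots,d\}$. The query consists of a uniform column and the symbol in it. Here we set $\gamma=1$.

The next lemma follows the converse argument for identification systems [14], together with strong data processing [15]. A related use of the latter in communication complexity is [16].

**Lemma 3** *In either model, let $W$ be a $B$-bit function of $(X_1,\dots,X_K)$. If $T$ can be recovered from $(W,Y)$ with probability at least $3/5$, then*

$$B\ge c\,k\gamma^{-2}K\ln K$$

*for an absolute constant $c>0$.*

*Proof*

Consider first one row $X=(X(1),\dots,X(k))$ and its query $Y$. Let $V$ be any variable such that the column and the noise are independent of $(V,X)$. We claim that

$$I(V;Y)\le\frac{\gamma^2}k\sum_jI(V;X(j))\le\frac{\gamma^2}kI(V;X).\tag{5}$$

The second inequality holds because the entries are independent. In the exact model the first is an equality. In the noisy model

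$$I(V;Y)=\frac1k\sum_jE\,\varphi\big(\gamma E[X(j)\mid V]\big),\qquad \varphi(x)=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)},$$

where $\varphi(x)$ is the relative entropy of a sign of mean $x$ with respect to a fair sign. The claim follows from $\varphi(\gamma x)\le\gamma^2\varphi(x)$.

Next condition on $T=i$, and write $X^l,Y^l$ for the rows of $X_i$ and $Y$. The rows are independent, and $Y^{<l}$ is generated from $X^{<l}$ by independent randomness. By the chain rule, data processing and (5),

$$I(W;Y\mid T=i)=\sum_lI(W,Y^{<l};Y^l)\le\sum_lI(W,X^{<l};Y^l)\le\frac{\gamma^2}k\sum_lI(W,X^{<l};X^l)=\frac{\gamma^2}kI(W;X_i).$$

Each of $W$ and $Y$ is independent of $T$, and the $X_i$ are independent. Consequently

$$I(T;W,Y)=I(T;Y\mid W)\le I(T,W;Y)=I(W;Y\mid T)\le\frac{\gamma^2}{kK}\sum_iI(W;X_i)\le\frac{\gamma^2B\ln2}{kK}.$$

A guess independent of $T$ is correct with probability $1/K$. By data processing, the left side is at least the relative entropy of a Bernoulli$(3/5)$ law with respect to a Bernoulli$(1/K)$ law. This is at least $c\ln K$ for all $K\ge2$. □

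We use the lemma as follows. Suppose tables and queries are mapped to histograms $P_x$ and $Q_y$ that satisfy the ratio bound. Suppose also that, with probability at least $14/15$, image $T$ is near $Q_Y$ and all other images are far. An index then returns $T$ with probability at least $\frac23\cdot\frac{14}{15}>\frac35$. Fixing its randomness at a best value, we obtain

$$B(D)\ge c\,k\gamma^{-2}K\ln K.\tag{6}$$

## Appendix D

Here we establish the lower bounds by constructing the histograms required for (6).

### D.1 Propositions 1, 2 and 4

Use the noisy model with $n=\lceil32\gamma^{-2}\ln(15K)\rceil$, and put

$$\tau(x,y)=\frac1n\sum_l\sigma_l\,x_{l,j_l}.$$

By Hoeffding's inequality, with probability at least $14/15$,

$$\tau(X_T,Y)\ge3\gamma/4,\qquad\tau(X_i,Y)\le\gamma/4\quad(i\ne T).\tag{7}$$

The bins are the $2nk$ triples $(l,j,\sigma)$, together with one background bin. Every histogram gives mass $1-w$ to the background. On the triples set

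$$P_x(l,j,\sigma)=\frac w{2nk}\Big(1+\frac{\sigma x_{lj}}2\Big),\qquad Q_y(l,j,\sigma)=\frac w{2nk}\Big(\frac12+k\,\mathbf 1\{(j,\sigma)=(j_l,\sigma_l)\}\Big).$$

Each pair $(P_x,Q_y)$ has ratio at most $2k+1$. Summing over the bins gives

$$F_\alpha=w\,(c_0-c_1\tau(x,y)),\qquad c_1=\frac{(3^\alpha-1)\big((2k+1)^{1-\alpha}-1\big)}{8k},\tag{8}$$

where $c_0$ depends only on $\alpha$ and $k$. Since $0\le F_\alpha\le w$ at $\tau=\pm1$, we have $c_1\le c_0\le1$.

To bound $c_0$ from below, write $F_\alpha$ as the sum of the nonnegative terms $\alpha p_z+(1-\alpha)q_z-p_z^\alpha q_z^{1-\alpha}$. Each of the $n(k-1)$ positions not selected by the query contains a bin with $(p_z,q_z)=\frac w{2nk}(\frac32,\frac12)$. This bounds $c_0$ below by a positive constant for $k\ge2$. For $k=1$ use $c_0\ge c_1$. Hence there is $c_\alpha>0$ such that, for all $k$,

$$c_0\ge c_\alpha,\qquad c_1\ge c_\alpha k^{-\alpha}.$$

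Assume $r\le c_\alpha/4$ and $\varepsilon\le c_\alpha/3$. For $\alpha\ge1/2$ take $k=1$. For $\alpha<1/2$ take

$$k=\Big\lfloor\min\Big\{\frac{M-1}2,\ \Big(\frac{c_\alpha}{3\varepsilon}\Big)^{1/\alpha}\Big\}\Big\rfloor\ge1 .$$

In both cases put

$$\gamma=\frac{3\varepsilon k^\alpha}{c_\alpha}\le1,\qquad r'=1-e^{-r},\qquad w=\frac{r'}{c_0-\frac34\gamma c_1}.$$

Then $r'\le w\le4r/c_0\le1$.

On the event (7), image $T$ has $F_\alpha\le r'$ and is near. Every other image has

$$F_\alpha\ge r'+w\gamma c_1/2\ge(1+3\varepsilon/2)\,r'.$$

The function $-\ln(1-x)$ is convex and vanishes at zero, so these images have $D^u_\alpha\ge(1+3\varepsilon/2)r$ and are far. Finally

$$k\gamma^{-2}=(c_\alpha/3)^2\varepsilon^{-2}k^{1-2\alpha}\ge c\,L_\alpha(\varepsilon,M),$$

and (6) gives the lower bound in Proposition 1.

For Proposition 2, note that $D^u_\alpha(P\|Q)=D^u_{1-\alpha}(Q\|P)$. Hence $S(D^u_\alpha)=S(D^u_a)$. Apply (1) and Proposition 1 at order $a$, with $K=\lfloor1/(3\delta)\rfloor$.

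For Proposition 4, use the same histograms with $k=\lfloor(M-1)/2\rfloor$. Direct summation gives $D_{KL}=w(c_0-c_1\tau)$, now with $c_1=(\ln3)/4$. Since $0\le D_{KL}\le w\ln M$, we have $c_1\le c_0\le\ln M$. Take $\gamma=8\varepsilon\ln M$ and $w=r/(c_0-\frac34\gamma c_1)$, so that $r/\ln M\le w\le4r/c_1\le1$. On the event (7), image $T$ is near and every other image has $D_{KL}\ge(1+\varepsilon\ln3)r$. Now (6) gives the stated bound. □

### D.2 Proposition 3

Use the exact model with $d=15K$. Say that a table $x$ *matches* a query $y=(j,b)$ if $x_j=b$. Table $T$ always matches, and with probability at least $14/15$ no other table does. The bins are the $kd$ pairs $(j,b)$ and a background bin.

Let $\ell=\ln(1/\varepsilon)$, and put

$$R=\frac r{1-\varepsilon},\qquad w=1-e^{-R},\qquad u=\frac{1-\varepsilon}\varepsilon\ln\frac\ell{2\varepsilon},\qquad k=\lfloor\varepsilon e^u\rfloor .$$

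For small $\varepsilon$ we have $R\le1$, and so $w\ge R/2$. The histogram $P_x$ gives mass $\varepsilon w/k$ to each bin $(j,x_j)$, and $Q_y$ gives mass $w$ to the bin $y$. The remaining masses go to the background.

If $x$ does not match $y$, then

$$A_s=A^0_s:=(1-\varepsilon w)^s(1-w)^{1-s}.$$

Letting $s\to0$ shows that $D_C\ge R>(1+\varepsilon)r$, so the pair is far.

If $x$ matches $y$, then

$$A_s=A_s^0+w(\varepsilon/k)^s\ge A_s^0\,(1+we^{-su}).$$

Convexity gives $-\ln(1-\varepsilon w)\le\varepsilon R$. Also $\ln(1+we^{-su})\ge we^{-su}/2\ge Re^{-su}/4$. Therefore

$$D^u_s\le R\Big[1-(1-\varepsilon)\Big(s+\frac{e^{-su}}4\Big)\Big].$$

The minimum of $s+e^{-su}/4$ over real $s$ is $u^{-1}\ln(eu/4)$. For small $\varepsilon$ we have $eu/4\ge\ell/(2\varepsilon)$, so this minimum is at least $\varepsilon/(1-\varepsilon)$. Thus $D^u_s\le(1-\varepsilon)R=r$ for every $s$, and the pair is near.

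By (6), $B(D_C)\ge ckK\ln K$, where

$$k=\big\lfloor\varepsilon\,(\ell/(2\varepsilon))^{1/\varepsilon-1}\big\rfloor .$$

For small $\varepsilon$ this gives $ck\ge(\ell/(3\varepsilon))^{1/\varepsilon}$. □

### D.3 Proposition 5(b)

Use the model and the bins of D.2, with $k$ arbitrary. By (6), it suffices to make matching pairs near and all other pairs far.

Suppose first that $f(0)<\infty$ and $f'(\infty)=\infty$. Let $P_x$ give mass $w/k$ to each bin $(j,x_j)$. Let $Q_y$ give mass $w/k$ to the bin $y$, zero to the rest of its column, and $w/(kd)$ to each bin of the other columns. Both give mass $1-w$ to the background. A non-matching pair has $D_f=\infty$. For a matching pair $D_f$ is a fixed finite multiple of $w$, and is at most $r$ for small $w$.

Suppose next that $f(0)=\infty$. Put $\rho=1/(4(1+\varepsilon)kd)$ and let $0<\vartheta<\rho$. For $P_x$, assign weight $1$ to each bin $(j,x_j)$ and weight $\vartheta$ to the other pairs $(j,b)$. For $Q_y$, assign weight $1$ to $y$ and weight $\rho$ to the other pairs. Add one bin that brings each total weight to $2kd$. Multiply all weights by

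$$w=2(1+\varepsilon)r/f(\vartheta),$$

and give the background mass $1-2kdw$. This mass is positive for small $\vartheta$.

A non-matching pair has $D_f\ge wf(\vartheta)>(1+\varepsilon)r$. Since $f$ decreases on $(0,1]$, we have $f(\vartheta/\rho)\le f(\vartheta)$. A matching pair therefore has

$$D_f\le w\big(C+kd\rho f(\vartheta)\big)=wC+r/2,$$

where $C$ does not depend on $\vartheta$. As $\vartheta\to0$ we have $w\to0$, so the pair is near for small $\vartheta$. □
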